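# Maximum Multiscale Entropy and the Universality of 1/f Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution that maximizes a weighted sum of entropies over scales, under a mean energy constraint, is produced by a procedure resembling the renormalization group (Asadi–Abbe '20). This paper finds the universality classes of that procedure. We take $N$ bounded real spins, dyadic block averages, weights growing as the power $\alpha$ of the block size, and an arbitrary local energy. No convexity or high-temperature assumption is made. For $\alpha<1$ the scaling limit is Gaussian with spectrum $1/f^{\alpha}$. For $\alpha=1$ it is Gaussian $1/f$ noise, and the average spin has asymptotic variance $8/(\pi^2\log_2N)$ whatever the energy. For $\alpha>1$ it is a non-Gaussian fixed point that does not depend on the energy. The result covers every translation-invariant finite-range interaction on $\mathbb Z^d$, at every temperature, when $\alpha>1-1/d$. In the plane we show that this threshold is sharp.

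## 1 Introduction

Fluctuations of comparable size in every octave, known as $1/f$ noise, occur in systems that have little else in common. The classical maximum entropy principle does not account for this. A Gibbs distribution with a short-range energy typically looks like white noise at large scales, unless its parameters are tuned to a critical point. Zhang [5] proposed that $1/f$ noise is singled out by adding up entropies over all scales.

Asadi and Abbe [1] studied the corresponding variational problem,
$$\max_{P_W}\ \sum_{i=0}^n\sigma_i\,h(W^{(i)})-\mathbb E[f(W)],\tag{1}$$
where $W=W^{(0)},\dots,W^{(n)}$ are increasingly coarse versions of $W$, $h$ is differential entropy, and the Lagrange multiplier is absorbed into the energy $f$. They showed that the maximizer is obtained by alternately coarse-graining a density and raising it to a power. They likened this procedure to the renormalization group.

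The value of a renormalization group lies in *universality*: after many steps the microscopic energy is forgotten and only a few limits remain. To our knowledge, the procedure of [1] has been followed through many scales only for special energies, for which it closes on a parametric family [1, 3]. We prove universality for all local energies, with block averaging as the scale transformation and $\sigma_i\propto2^{\alpha i}$. With $N=2^n$ spins in $(-1,1)$, the outcome is as follows.

| Weights | Fluctuation of the average spin | Scaling limit | What remains of the energy |
|---|---|---|---|
| $\alpha<1$ | $N^{-(1-\alpha)/2}$ | Gaussian, $1/f^\alpha$ | a mean and an amplitude |
| $\alpha=1$ | $\sqrt{8/(\pi^2\log_2N)}$ | Gaussian, $1/f$ | nothing |
| $\alpha>1$ | order one | non-Gaussian | nothing |

At $\alpha=1$ the entropy per variable has the same weight at all coarse scales. This choice produces $1/f$ noise with no tuning of the energy, and it is exactly where Gaussian behavior ends.

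### 1.1 Contributions of this paper

(I) Theorem 1 shows that the procedure makes every local energy convex at large scales. The key fact is that a certain measure of the failure of log-concavity never increases under self-convolution.

(II) Theorem 2, the main result, identifies the scaling limit in all three regimes, in total variation. It holds also where the ordinary Gibbs distribution is critical or has several phases.

(III) Theorem 3 shows that the locality condition is sharp in the plane. For $\alpha<1/2$ a nearest-neighbor ferromagnet keeps its long-range order.

### 1.2 Further relations with prior work

**Maximum multiscale entropy.** Problem (1) grew out of the multilevel regularization of neural networks [2]. It is shown in [1] that decimation preserves Gaussian distributions. Asadi [3] found closed parameter flows for modular quadratic energies, logarithmic energies and the Ising chain. Camilli, Contucci and Mingione [4] treat the same variational principle for a fixed number of scales. Here the number of scales tends to infinity and the energy is arbitrary.

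**Phase-space complexity.** As recalled in [1, 3], Fogedby [6] left open the description of the maximizers of Zhang's complexity and suggested a renormalization group approach. Theorem 2 describes their large-scale behavior in the dyadic formulation of [1]. Entropies of wavelet coarse-grainings are studied numerically in [7].

**Rigorous renormalization.** The recursion we obtain resembles that of Dyson's hierarchical model [8], with a power in place of the Gaussian weight. Menz and Otto [9] showed that two-site coarse-graining at a single temperature convexifies bounded perturbations of strictly convex single-site potentials. Our tools are the four functions theorem [10], applied to convolutions for another purpose in [11], a lemma on approximate convexity [12], the inequalities of Prékopa [13] and Brascamp–Lieb [14], and the Choquet–Deny argument [15].

**Rounding of phase transitions.** The threshold $\alpha=1-1/d$ compares the temperature of a block with its surface energy, much as in the Imry–Ma argument for random fields [16, 17]. The proof of Theorem 3 is a Peierls argument with contours counted at every scale, as in [18].

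## 2 Multiscale entropies of block averages

Fix $\alpha>0$ and put
$$I=(-1,1),\qquad N=2^n,\qquad \tau_i=2^{\alpha i},\qquad\theta=2^{-\alpha},\qquad\lambda=2\theta .$$
The weights are $\sigma_0=1$ and $\sigma_i=\tau_i-\tau_{i-1}$ for $i\ge1$.

For vectors $m,u$ of equal length, write $m\pm u=(m_1+u_1,\,m_1-u_1,\,m_2+u_2,\,m_2-u_2,\dots)$. Given $W^{(0)}=W\in I^N$, define $W^{(i+1)}$ and $Z^{(i)}$ by $W^{(i)}=W^{(i+1)}\pm Z^{(i)}$. Thus $W^{(i)}$ lists the averages over consecutive blocks of $2^i$ spins, which we call *level-$i$ blocks*, and $W^{(n)}$ is the average spin.

**Definition 1 (Local energy).** An energy is a sequence of bounded Borel functions $f_n:I^{2^n}\to\mathbb R$. It is *$\alpha$-local* if $\sum_i\varepsilon_i<\infty$, where
$$\varepsilon_i=\tau_i^{-1}\sup_{w,w'}\big|f_{i+1}(w,w')-f_i(w)-f_i(w')\big| .$$

**Example 1.** Let $\Lambda_0=\{0\}\subset\mathbb Z^d$. Form the box $\Lambda_{i+1}$ from two adjacent copies of $\Lambda_i$, using the axes in turn, and list the sites of one copy before those of the other. Let $f_n=\sum_{X\subset\Lambda_n}\Phi_X$, where $\Phi$ is a translation-invariant family of bounded functions and $\Phi_X$ depends only on the spins in $X$.

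* If $\Phi$ has finite range, then $\tau_i\varepsilon_i=O(2^{i(1-1/d)})$. The energy is $\alpha$-local for all $\alpha>1-1/d$, and so for all $\alpha>0$ on the line.
* If only $\sum_{X\ni0}\|\Phi_X\|_\infty/|X|<\infty$, the energy is $\alpha$-local for all $\alpha\ge1$. Indeed, $a_i=2^{-i}\sum_{X\subset\Lambda_i}\|\Phi_X\|_\infty$ is bounded and $\varepsilon_i\le2(a_{i+1}-a_i)$.

Multiplying $\Phi$ by an inverse temperature changes neither conclusion.

Let $P^\star_n$ be the maximizer of (1) with $f=f_n$. We recall its form [1, Theorem 1]. Set $F_{n,0}=f_n$, extended by $+\infty$ outside $I^N$, and
$$F_{n,i+1}(m)=-\tau_i\log\int e^{-F_{n,i}(m\pm u)/\tau_i}\,du .\tag{2}$$
Under $P_n^\star$, the density of $W^{(n)}$ is proportional to $e^{-F_{n,n}/\tau_n}$. Given $W^{(i+1)}=m$, the density of $Z^{(i)}$ is proportional to $e^{-F_{n,i}(m\pm u)/\tau_i}$. To see this, use the chain rule to write the entropy in (1) as $\tau_nh(W^{(n)})+\sum_{i<n}\tau_ih(Z^{(i)}|W^{(i+1)})$ plus a constant. Then apply the Gibbs variational principle at $i=0,1,\dots,n$ in turn. This also gives uniqueness.

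**Definition 2 (Cascade).** For a potential $v$ on $\mathbb R$, let $p_{v,x}$ be the even probability density proportional to $e^{-v(x+u)-v(x-u)}$. Given $v_0,\dots,v_J$, draw one number with density proportional to $e^{-v_0}$. For $k=1,\dots,J$, replace each current number $x$ independently by the pair $x\pm u$, where $u\sim p_{v_k,x}$. The resulting law on $\mathbb R^{2^J}$ is denoted $\mathcal C(v_0,\dots,v_J)$.

**Example 2.** Let $\mathcal G_{\alpha,J}$ be the cascade with $v_k(x)=\lambda^{-k}x^2/2$. Viewed as a step function on $[0,1]$, it has independent centered Gaussian Haar coefficients, of variance $2^{-\alpha k}$ in generation $k$. This is dyadic Gaussian $1/f^\alpha$ noise at resolution $2^{-J}$.

## 3 Maximum multiscale entropy and convexity

Let $\mathcal P$ be the set of Borel functions on $\mathbb R$ that equal $+\infty$ outside $I$, are bounded below, and are bounded on compact subsets of $I$. Let $\|\cdot\|$ be the supremum norm on $I$. The *renormalization map* is
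$$R\psi(m)=-\theta\log\int e^{-\psi(m+u)-\psi(m-u)}\,du .$$
On densities, it averages two independent copies and raises the result to the power $\theta$. It preserves $\mathcal P$, is monotone, and satisfies $R(\psi+c)=R\psi+\lambda c$. Hence
$$\|R\psi-R\psi'\|\le\lambda\|\psi-\psi'\| .\tag{3}$$
Put $\psi_n=F_{n,n}/\tau_n$. The first lemma reduces the interacting system to these functions of one variable.

**Lemma 1.** *For an $\alpha$-local energy, $\psi_i\in\mathcal P$ and $\|\psi_{i+1}-R\psi_i\|\le\varepsilon_i$. For fixed $J$, the total variation distance between the law of $W^{(n-J)}$ under $P_n^\star$ and $\mathcal C(\psi_n,\dots,\psi_{n-J})$ tends to zero.*

**Definition 3 (Convexity defect).** For $\psi\in\mathcal P$, let $\delta(\psi)$ be the least $\delta\in[0,\infty]$ such that
$$\psi(a+t)+\psi(b)\le\psi(a)+\psi(b+t)+\delta\qquad\text{for all }a\le b,\ t\ge0 .\tag{4}$$

**Theorem 1.** *Every $\psi\in\mathcal P$ is within $\delta(\psi)$ of a convex function, and*
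$$\delta(R\psi)\le\theta\,\delta(\psi).$$
*For an $\alpha$-local energy, $\sum_i\delta(\psi_i)<\infty$.*

The factor here is $\theta<1$, whereas (3) has $2\theta$. So the defect contracts for every $\alpha>0$, even when $R$ itself expands. The proofs are in Appendix A.

## 4 Maximum multiscale entropy and universality

**Theorem 2.** *Let the energy be $\alpha$-local, let $W\sim P_n^\star$, and fix $J\ge0$. The following limits hold in total variation as $n\to\infty$.*

*(i) If $\alpha<1$, there are $m_*\in I$ and $\chi\in(0,\infty)$, not depending on $J$, such that*
$$\sqrt{\chi N^{1-\alpha}}\,\big(W^{(n-J)}-m_*\big)\longrightarrow\mathcal G_{\alpha,J}.$$

*(ii) If $\alpha=1$, then*
$$\pi\sqrt{n/8}\;W^{(n-J)}\longrightarrow\mathcal G_{1,J}.$$
*Moreover, the density of $W^{(n)}$ lies between two positive constant multiples of $\sqrt n\,\cos(\pi m/2)^{n/2}$, uniformly in $n\ge1$ and $m\in I$.*

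*(iii) If $\alpha>1$, then $R$ has a unique fixed point $\psi_*\in\mathcal P$ with $e^{-\psi_*(m)}\asymp(1-|m|)^{1/(2^\alpha-2)}$, and*
$$W^{(n-J)}\longrightarrow\mathcal C(\psi_*,\dots,\psi_*).$$

Appendix B contains the proof. Part (i) is the most delicate, because there $\lambda>1$ and an error made at level $i$ may be multiplied by $\lambda^{n-i}$. We use Theorem 1 to trade each such error for a small change in curvature. This keeps the curvature of $\psi_i$ within constant factors of $\lambda^i$. After rescaling around the minimum, every limit point is then an orbit of $R$ with an infinite past. Such orbits are classified by the following Liouville theorem.

Call $g$ *$\kappa$-convex* if $g-\kappa x^2/2$ is convex, and *$L$-semiconcave* if $g-Lx^2/2$ is concave.

**Proposition 1.** *Let $v_0,v_1,\dots$ be continuous functions on $\mathbb R$ such that each $v_k-Rv_{k+1}$ is constant.*

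*(a) Suppose $\lambda>1$ and each $\lambda^kv_k$ is $\kappa$-convex and $L$-semiconcave, where $0<\kappa\le L$. Then there are $\chi>0$ and $x_0$ such that each $v_k-\chi\lambda^{-k}(x-x_0)^2/2$ is constant.*

*(b) Suppose $\lambda=1$ and $\sup_{k,x}|v_k(x)-x^2/2|<\infty$. Then each $v_k-x^2/2$ is constant.*

Part (ii) of the theorem combines (b) with an explicit approximate orbit. Part (iii) is a contraction argument.

## 5 Long-range order below the locality threshold

Take $d=2$ in Example 1 and, for $\beta>0$, consider the ferromagnetic energy
$$f_n(w)=\beta\sum_{x\in\Lambda_n}\mathbf 1\{|w_x|<\tfrac12\}+\beta\sum_{x\sim y}\mathbf 1\{\operatorname{sign}w_x\ne\operatorname{sign}w_y\},\tag{5}$$
where the second sum is over nearest-neighbor pairs in $\Lambda_n$. For $1/2<\alpha\le1$, Theorem 2 says that the average spin concentrates and is asymptotically Gaussian, however large $\beta$ is.

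**Theorem 3.** *For $0<\alpha<1/2$ there is a constant $C_\alpha$ such that, for the energy (5) and all $n$,*
$$P_n^\star\big(W^{(n)}\ge\tfrac14\big)=P_n^\star\big(W^{(n)}\le-\tfrac14\big)\ge\tfrac12-C_\alpha/\beta .$$

The proof is in Appendix C. Thus the set of $\alpha$ for which all finite-range energies have a Gaussian limit is $(0,1]$ on the line. In the plane it is $(1/2,1]$, possibly together with $1/2$. We do not decide that endpoint or the sharpness of $1-1/d$ for $d\ge3$. Spins with finitely many values are also not treated.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** By Definition 1, $f_n$ differs from the sum of $f_i$ over the level-$i$ blocks by at most $\sum_{j=i}^{n-1}2^{n-1-j}\tau_j\varepsilon_j$. The step (2) does not increase uniform distances. On a sum over level-$i$ blocks, the first $i$ steps act on each block separately. Therefore
$$\Big|F_{n,i}(m)/\tau_i-\sum_\ell\psi_i(m_\ell)\Big|\le\sum_{j=i}^{n-1}2^{n-1-j}2^{\alpha(j-i)}\varepsilon_j .$$
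The case $n=i+1$ gives $\|\psi_{i+1}-R\psi_i\|\le\varepsilon_i$, and hence $\psi_i\in\mathcal P$ by induction. For $i\ge n-J$ the right side tends to zero. So each of the $J$ conditional densities defining the law of $W^{(n-J)}$ is within a uniform factor $1+o(1)$ of its counterpart in the cascade. ∎

The next lemma is the four functions theorem [10] on the line.

**Lemma 2.** *If Borel functions $g_1,\dots,g_4:\mathbb R\to[0,\infty)$ satisfy $g_1(x)g_2(y)\le g_3(x\wedge y)\,g_4(x\vee y)$ for all $x,y$, then $\int g_1\int g_2\le\int g_3\int g_4$.*

*Proof.* For $x<y$ put $p=g_1(x)g_2(y)$, $q=g_1(y)g_2(x)$, $r=g_3(x)g_4(y)$ and $s=g_3(y)g_4(x)$. Then $p,q\le r$, and the hypothesis at $(x,x)$ and $(y,y)$ gives $pq\le rs$. Hence $r(p+q)\le r^2+pq\le r(r+s)$. So $p+q\le r+s$, which also holds when $r=0$. Integrate over $x<y$. ∎

**Proof of Theorem 1.** Let $\delta=\delta(\psi)<\infty$. For $[a,b]\subset I$, let $M$ be the supremum over $[a,b]$ of $\psi$ minus its chord. Each point of $[a,b]$ is the midpoint of an endpoint and another point of $[a,b]$. Since (4) includes $2\psi(x)\le\psi(x-t)+\psi(x+t)+\delta$, we get $2M\le M+\delta$, so $M\le\delta$. The convex envelope of $\psi$ is the infimum of its chords, and therefore lies between $\psi-\delta$ and $\psi$. This step follows [12].

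Next put $\varphi=e^{-\psi}$ and $V=\varphi*\varphi$, so that $R\psi(m)=-\theta\log V(2m)$. Fix $a\le b$ and $t\ge0$, and let
$$g_1(x)=\varphi(x)\varphi(a-x),\qquad g_2(y)=\varphi(y+t)\varphi(b-y),$$
$$g_3(x)=e^\delta\varphi(x+t)\varphi(a-x),\qquad g_4(y)=\varphi(y)\varphi(b-y).$$
If $x\le y$, then (4) for the triple $(x,y,t)$ gives $g_1(x)g_2(y)\le g_3(x)g_4(y)$. If $x>y$, then (4) for the triple $(a-x,\,b-x,\,x-y)$ gives
$$\varphi(a-x)\varphi(b-y)\le e^\delta\varphi(a-y)\varphi(b-x),$$
so $g_1(x)g_2(y)\le g_3(y)g_4(x)$. Lemma 2 now yields $V(a)V(b+t)\le e^\delta V(a+t)V(b)$. This says that $\delta(R\psi)\le\theta\delta$.

Finally, $\delta(\psi+\eta)\le\delta(\psi)+4\|\eta\|$. Thus $\delta(\psi_0)<\infty$ and $\delta(\psi_{i+1})\le\theta\delta(\psi_i)+4\varepsilon_i$, which gives summability. ∎

## Appendix B. Proofs for Section 4

We use two classical results. Prékopa's theorem [13] says that marginals of log-concave functions are log-concave. Since $(m+u)^2+(m-u)^2=2m^2+2u^2$, it implies that for $\kappa\ge0$,
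$$g\text{ is }\kappa\text{-convex}\ \Longrightarrow\ Rg\text{ is }\lambda\kappa\text{-convex}.\tag{6}$$
The Brascamp–Lieb inequality [14] says that $\operatorname{Var}(g)\le\mathbb E[g'^2/\Theta'']$ under a density proportional to $e^{-\Theta}$, for $\Theta\in C^2$ with $\Theta''>0$ and square-integrable $g\in C^1$.

### B.1 Orbits with an infinite past

**Proof of Proposition 1(a).** Let $v=v_{k+1}$. It has a Lipschitz derivative. Let $u\sim p_{v,x}$, and put $a=v'(x+u)$ and $b=v'(x-u)$. With $\varphi=e^{-v}$ we have $(\varphi*\varphi)''=\varphi'*\varphi'=\varphi''*\varphi$. So $v_k$ is $C^2$, for every $k$, and
$$v_k''(x)=-2\lambda\operatorname{Cov}(a,b)=2\lambda\big(\mathbb Ev''(x+u)-\operatorname{Var}a\big).\tag{7}$$
Put $z_k=\lambda^kv_k''\in[\kappa,L]$. Averaging the two expressions in (7) gives
$$z_k(x)=\mathbb Ez_{k+1}(x+u)-\tfrac12\lambda^{k+1}\operatorname{Var}(a+b).\tag{8}$$
With $r=v''(x+u)$ and $s=v''(x-u)$, the Brascamp–Lieb inequality gives $\operatorname{Var}(a+b)\le\mathbb E[(r-s)^2/(r+s)]$. Hence $v_k''(x)\ge\lambda\,\mathbb E[2/(r^{-1}+s^{-1})]$. By Jensen's inequality,
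$$1/z_k(x)\le\mathbb E\big[1/z_{k+1}(x+u)\big].\tag{9}$$

Consider the Markov chain with $X_0=x$ and $X_{k+1}-X_k\sim p_{v_{k+1},X_k}$, and put $Y_k=\lambda^{-k/2}X_k$. Given $Y_k$, the density of $Y_{k+1}-\lambda^{-1/2}Y_k$ lies between $ce^{-Lu^2}$ and $Ce^{-\kappa u^2}$, for positive constants $c,C$. Since $\lambda>1$, the $Y_k$ have bounded first moments and are tight. Consequently their densities, for $k\ge1$, have a common positive lower bound on each compact set.

Let $w_k(y)$ be $v_k(\lambda^{k/2}y)$ minus its tangent at $0$. Then $w_k''(Y_k)=z_k(X_k)$. Define
$$\Delta_w(y)=\tfrac12\operatorname{Var}_{u\sim p_{w,y}}\big(w'(y+u)+w'(y-u)\big).$$
The variance term in (8) equals $\Delta_{w_{k+1}}(\lambda^{-(k+1)/2}x)$. Summing (8) along the chain gives
$$\sum_k\mathbb E\,\Delta_{w_{k+1}}(\lambda^{-1/2}Y_k)\le L .$$
Hence $\Delta_{w_k}\to0$ in $L^1_{\rm loc}$.

By the Arzelà–Ascoli theorem, $w_{k+1}\to w$ in $C^1_{\rm loc}$ along some subsequence. Dominated convergence gives $\Delta_w\equiv0$. Thus $w'(y+u)+w'(y-u)=2w'(y)$ for all $y,u$, and so $w=\chi y^2/2$ with $\chi\in[\kappa,L]$. The covariance formula in (7) involves only first derivatives. It therefore shows that $w_k''\to\chi$ locally uniformly along the same subsequence. By tightness, (8) and (9),
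$$z_0(x)\le\lim\mathbb E\,w_k''(Y_k)=\chi,\qquad 1/z_0(x)\le\lim\mathbb E\big[1/w_k''(Y_k)\big]=1/\chi .$$
The subsequence does not depend on $x$, so $z_0\equiv\chi$. Starting the chain at time $k$ gives $z_k\equiv\chi$ in the same way. The parabolas $v_k$ have a common vertex, because $R$ preserves the vertex of a parabola. ∎

**Proof of Proposition 1(b).** We follow the Choquet–Deny argument [15]. Write $v_k=x^2/2+\eta_k$ with $|\eta_k|\le A$. Fix $t\in\mathbb R$, and let $\zeta_k=\eta_k(\cdot+t)-\eta_k$ and $M=\sup_{k,x}\zeta_k(x)$. For $u\sim p_{v_{k+1},x}$, Jensen's inequality and the symmetry of $u$ give
$$\zeta_k(x)=-\tfrac12\log\mathbb E\,e^{-\zeta_{k+1}(x+u)-\zeta_{k+1}(x-u)}\le\mathbb E\,\zeta_{k+1}(x+u).$$
The density of $u$ is at least $e^{-4A-u^2}/\sqrt\pi$. So for each $T>0$ there is $c_T>0$ with
$$M-\zeta_k(x)\ge c_T\int_{-T}^T\big(M-\zeta_{k+1}(x+u)\big)\,du\ge c_T\,(2TM-2A|t|).$$
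The left side can be made arbitrarily small, so $TM\le A|t|$ for all $T$. Thus $M\le0$. Since $t$ has either sign, each $\eta_k$ is constant. ∎

The next lemma connects these orbits to $P_n^\star$. For $m\in I$ and $s_n\downarrow0$, put
$$v_{n,k}(x)=\psi_{n-k}(m+s_nx)-\psi_{n-k}(m).\tag{10}$$

**Lemma 3.** *Suppose that for each $k$ the functions $v_{n,k}$ are eventually uniformly bounded on each compact set. Then every subsequence has a further subsequence along which $v_{n,k}\to v_k$ locally uniformly for all $k$, with $v_k$ convex. If each $v_k$ tends to $+\infty$ at $\pm\infty$, then $v_k-Rv_{k+1}$ is constant, and along that subsequence $(W^{(n-J)}-m)/s_n\to\mathcal C(v_0,\dots,v_J)$ in total variation.*

*Proof.* By Theorem 1, $v_{n,k}$ is within $o(1)$ of a convex function on its whole domain. Locally bounded convex functions are locally equi-Lipschitz, which gives the subsequence. If the limit tends to $+\infty$, convexity also gives $v_{n,k}(x)\ge c_k|x|-C_k$ on $\mathbb R$ for large $n$ in the subsequence, with $c_k>0$. Dominated convergence therefore applies to the recursion of Lemma 1 and to all normalizing constants in the cascade. Scheffé's lemma and Lemma 1 finish the proof. ∎

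### B.2 The case $\alpha<1$

Here $\lambda>1$. Fix $K$ with $\theta^K\le1/24$, and put
$$\omega_i=\delta(\psi_i)+\|\psi_{i+K}-R^K\psi_i\| .$$
By Lemma 1, (3) and Theorem 1, $\sum_i\omega_i<\infty$. The following lemma halves an approximation error at the price of a small change in curvature.

**Lemma 4.** *There is $B=B(\alpha)\ge1$ with the following property. Let $\|\psi_i-g\|\le\rho$, where $g\in\mathcal P$ and $0<\rho\le1/(2B)$. Then there are convex functions $c_+,c_-$ on $I$ such that both*
$$(1-B\rho)R^Kg+c_+\qquad\text{and}\qquad(1+B\rho)R^Kg-c_-$$
*are within $\rho/2+\omega_i$ of $\psi_{i+K}$.*

*Proof.* Let $\eta=\psi_i-g$ and $H_k(s)=R^k(g+s\eta)$ for $s\in\mathbb R$. For $u\sim p_{H_k(s),m}$, put $Y=\partial_sH_k(s)(m+u)+\partial_sH_k(s)(m-u)$. At the point $m$,
$$\partial_sH_{k+1}=\theta\,\mathbb EY,\qquad\partial_s^2H_{k+1}=\theta\,\mathbb E\,\partial_sY-\theta\operatorname{Var}Y .$$
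By induction, $\|\partial_sH_k\|\le\lambda^k\rho$ and $\|\partial_s^2H_K\|\le B\rho^2/4$ for all $s$, with $B$ depending only on $\alpha$.

Put $t=B\rho\le1/2$. Taylor's formula at $s=0$, evaluated at $s=1$ and at $s=\pm1/t$, gives
$$\big\|H_K(1)-(1\mp t)H_K(0)\mp tH_K(\pm1/t)\big\|\le\tfrac18B\rho^2(1+1/t)\le\rho/4 .$$
Now $g\pm\eta/t$ is within $\rho(1+1/t)$ of $\psi_i$. By Theorem 1,
$$\delta\big(tH_K(\pm1/t)\big)\le t\theta^K\big(\delta(\psi_i)+4\rho(1+1/t)\big)\le\delta(\psi_i)+\rho/4 .$$
So $tH_K(\pm1/t)$ is within $\delta(\psi_i)+\rho/4$ of a convex function $c_\pm$. Since $H_K(1)=R^K\psi_i$ and $H_K(0)=R^Kg$, the claim follows. ∎

**Lemma 5.** *There is $\kappa>0$ such that $\psi_i$ is within $o(1)$ of a $\kappa\lambda^i$-convex function as $i\to\infty$.*

*Proof.* Choose $i_0$ with $\sum_{i\ge i_0}\omega_i\le1/(8B)$. Let $g_{i_0}$ be the convex envelope of $\psi_{i_0}$ plus $m^2/(8B)$, and let $\rho_{i_0}=1/(4B)$. For $i=i_0,i_0+K,\dots$, use Lemma 4 to define
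$$g_{i+K}=(1-B\rho_i)R^Kg_i+c_+,\qquad\rho_{i+K}=\rho_i/2+\omega_i .$$
Then $\|\psi_i-g_i\|\le\rho_i\le1/(4B)$ and $\sum\rho_i<\infty$. By (6), each step multiplies the convexity constant by $(1-B\rho_i)\lambda^K$, and $\prod(1-B\rho_i)>0$. For the intermediate indices use $R^kg_i$ with $k<K$. ∎

The matching upper bound has to be local, since $\psi_i$ blows up at $\pm1$.

**Lemma 6.** *For each $\gamma>0$ there are positive $\rho_\gamma,A_\gamma,i_\gamma$ with the following property. Let $i\ge i_\gamma$ and $L\ge0$. Suppose that on $[a,b]\subset I$ the function $\psi_i$ is within $\rho_\gamma$ of an $L\lambda^i$-semiconcave function. Then, as $j\to\infty$, $\psi_j$ is within $o(1)$ of a $(1+\gamma)L\lambda^j$-semiconcave function on $[a+A_\gamma\lambda^{-i/2},\,b-A_\gamma\lambda^{-i/2}]$.*

*Proof.* Let $R_r$ be $R$ with the integral restricted to $|u|\le r$. It also satisfies (3). If $g$ is $\ell$-semiconcave on an interval, then $R_rg$ is $\lambda\ell$-semiconcave on that interval shortened by $r$ at each end. This is because integrals of log-convex functions are log-convex.

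We first bound the effect of the truncation. If $v$ is $\ell$-convex, then $p_{v,m}$ is $e^{-\ell u^2}$ times a nonincreasing function of $|u|$. It therefore gives mass at most $2e^{-\ell r^2}$ to $\{|u|>r\}$. Changing $v$ by at most $C$ multiplies this bound by at most $e^{4C}$. For large $j$, $\|g-\psi_j\|\le1$ and $k\le K$, Lemma 5 and (6) place $R^kg$ within $2\lambda^K$ of a $\kappa\lambda^j$-convex function. Replacing $R$ by $R_r$ one factor at a time, we find $C_1=C_1(\alpha)$ such that
$$\|R^kg-R_r^kg\|\le C_1e^{-\kappa\lambda^jr^2}\qquad(k\le K),\tag{11}$$
whenever the right side is at most $1$.

Put $r_j=A\lambda^{-(i+j)/4}$ for $j=i,i+K,\dots$, and start from $\rho_i=\rho_\gamma$. Suppose $g_j$ is semiconcave and within $\rho_j$ of $\psi_j$ on the current interval. Set $g_j=\psi_j$ outside that interval, and use Lemma 4 to define
$$g_{j+K}=(1+B\rho_j)R_{r_j}^Kg_j-c_-,\qquad\rho_{j+K}=\rho_j/2+\omega_j+2C_1e^{-\kappa A^2\lambda^{(j-i)/2}} .$$
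By (11), $\|\psi_{j+K}-g_{j+K}\|\le\rho_{j+K}$. The semiconcavity constant is multiplied by $(1+B\rho_j)\lambda^K$, and the interval loses $Kr_j$ at each end.

Taking $\rho_\gamma$ small and $A,i_\gamma$ large makes $B\sum_j\rho_j\le\min\{1/2,\log(1+\gamma)\}$. This justifies every step and gives $\prod(1+B\rho_j)\le1+\gamma$. Also $K\sum_jr_j=A_\gamma\lambda^{-i/2}$ for a constant $A_\gamma$. For the intermediate indices use $R_{r_j}^kg_j$. ∎

**Proof of Theorem 2(i).** Choose $\mu_i\in I$ with $\psi_i(\mu_i)\le\inf\psi_i+1/(i+1)$.

*Step 1: the $\mu_i$ stay away from $\pm1$.* Let $q(m)=-\log(1-|m|)$. Since $\psi_0$ is bounded on $I$, we have $\psi_1\ge\theta q-C$. Convexity of $q$ gives $R(aq)\ge\lambda aq-\theta\log2$ for $a>0$. By induction, $\psi_i\ge\lambda^i(q/2-C')$ for $i\ge1$.

On the other hand, let $M_i=\sup_{|m|\le2^{-i-1}}\psi_i(m)$. Restricting the integral in $R$ to $|u|\le2^{-i-2}$ gives
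$$M_{i+1}\le\lambda M_i+\theta(i+1)\log2+\varepsilon_i .$$
So $M_i\le C''\lambda^i$. Hence $q(\mu_i)$ is bounded, and all $\mu_i$ lie in a compact interval $I_0\subset I$.

*Step 2: the $\mu_i$ converge.* Fix a compact interval in $I$ that contains $I_0$ in its interior. By Theorem 1, for large $i$ the function $\psi_i$ is as close as we like to a polynomial on this interval. Lemma 6, applied at one such $i$ with $\gamma=1$, gives $L<\infty$ such that $\psi_j$ is within $o(1)$ of an $L\lambda^j$-semiconcave function on a neighborhood of $I_0$. Together with Lemma 5, this gives
$$\kappa\lambda^ju^2-o(1)\le\psi_j(m+u)+\psi_j(m-u)-2\psi_j(m)\le L\lambda^ju^2+o(1).\tag{12}$$
The lower bound holds for all $m\in I$ and all $u$. The upper bound holds when $m+u$ and $m-u$ lie in that neighborhood.

Integrating in $u$ shows that $\psi_{j+1}=\lambda\psi_j+\frac{\theta j}2\log\lambda+O(1)$ on $I_0$. Hence $\psi_j(\mu_{j+1})\le\inf\psi_j+O(1)$. The lower bound in (12), at the midpoint of $\mu_j$ and $\mu_{j+1}$, now gives $|\mu_{j+1}-\mu_j|=O(\lambda^{-j/2})$. So $\mu_j\to m_*\in I_0$ and $|\mu_j-m_*|=O(\lambda^{-j/2})$.

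*Step 3: every limit point is a centered Gaussian.* Take $m=m_*$ and $s_n=\lambda^{-n/2}=N^{-(1-\alpha)/2}$ in (10). The upper bound in (12) at $\mu_j$ gives
$$0\le\psi_j(\mu_j+u)-\inf\psi_j\le L\lambda^ju^2+o(1)$$
for small $u$. So the $v_{n,k}$ are locally bounded. By (12), for any subsequential limit, $\lambda^kv_k$ is $\kappa$-convex and $L$-semiconcave. Lemma 3 and Proposition 1(a) give
$$v_k=\chi\lambda^{-k}(x-x_0)^2/2+\text{const}.$$
Along the subsequence, both $(\mu_n-m_*)/s_n$ and $(\mu_{n-1}-m_*)/s_n$ tend to $x_0$. Every subsequence contains one of this kind, so $\mu_n-\mu_{n-1}=o(s_n)$ along the full sequence. Summing gives $\mu_n-m_*=o(s_n)$. Hence $x_0=0$.

*Step 4: $\chi$ is unique.* Let $\chi$ and $\chi'$ arise from two subsequences, and let $\gamma>0$. For large $i$ in the first subsequence, $\psi_i$ is within $\rho_\gamma$ of a parabola of curvature $\chi\lambda^i$ on $|m-m_*|\le2A_\gamma\lambda^{-i/2}$. By Lemma 6, $\psi_j$ is within $o(1)$ of a $(1+\gamma)\chi\lambda^j$-semiconcave function on a fixed neighborhood of $m_*$. Hence $\chi'\le(1+\gamma)\chi$. By symmetry, and since $\gamma$ is arbitrary, $\chi'=\chi$. Lemma 3 now gives convergence along the full sequence. ∎

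### B.3 The case $\alpha=1$

**Proof of Theorem 2(ii).** Here $\theta=1/2$ and $\lambda=1$. With $x=\pi m/2$, define
$$\Psi_i(m)=-\frac i2\log\cos x+\frac{x^2}4 .$$
We show that this is an orbit of $R$ up to constants and summable errors. Put $a=i/2$. Use $\cos(x+u)\cos(x-u)=\cos^2x-\sin^2u$ and substitute $\sin u=t\cos x$. This gives
$$\int_{|u|<\pi/2-|x|}(\cos^2x-\sin^2u)^a\,e^{-x^2/2-u^2/2}\,du=(\cos x)^{2a+1}e^{-x^2/2}\int_{-1}^1(1-t^2)^a\,\frac{e^{-u^2/2}}{\cos u}\,dt .$$
For $|u|<\pi/2$ we have $0\le e^{-u^2/2}-\cos u\le C\sin^4u\le Ct^4$ and $\cos u\ge\sqrt{1-t^2}$. So the last integral equals $\int(1-t^2)^a\,dt$ times a factor between $1$ and
$$1+C\,\frac{\int t^4(1-t^2)^{a-1/2}\,dt}{\int(1-t^2)^a\,dt}=1+O\big((1+a)^{-2}\big),$$
uniformly in $x$. Hence $\|R\Psi_i-\Psi_{i+1}-c_i\|=O((i+1)^{-2})$ for some constants $c_i$.

Both $\psi_0$ and $\Psi_0$ are bounded on $I$. By (3) and Lemma 1, there are therefore constants $C_n$ with
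$$\sup_n\|\psi_n-\Psi_n-C_n\|<\infty .\tag{13}$$
This proves the density estimate, because $\int_I\cos(\pi m/2)^{n/2}\,dm\asymp n^{-1/2}$.

Now take $m=0$ and $s_n=\sqrt{8/(\pi^2n)}$ in (10). For each $k$, $\Psi_{n-k}(s_ny)\to y^2/2$ locally uniformly. By (13), Lemma 3 applies, and every subsequential limit satisfies the hypothesis of Proposition 1(b). So every limit is $v_k(y)=y^2/2$, and Lemma 3 gives the result. ∎

### B.4 The case $\alpha>1$

**Proof of Theorem 2(iii).** Here $\lambda<1$. Let $a=\theta/(1-\lambda)=1/(2^\alpha-2)$, so that $\theta(2a+1)=a$. Let $q(m)=-\log(1-|m|)$ as before.

The integrand defining $R(aq)(m)$ vanishes for $|u|\ge1-|m|$ and is at most $(1-|m|)^{2a}$. It is at least $((1-|m|)/2)^{2a}$ for $|u|\le(1-|m|)/2$. Hence $\|R(aq)-aq\|<\infty$. By (3), $R$ is a contraction of the complete space $\{\psi\in\mathcal P:\|\psi-aq\|<\infty\}$. Its unique fixed point $\psi_*=\lim R^i(aq)$ is convex by (6), and so continuous on $I$.

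Since $\psi_0\le\psi_*+C$, we have $R^n\psi_0\le\psi_*+C\lambda^n$. For $s>1$, a change of variables shows that $\psi^s(m)=\psi_*(m/s)-a\log s$ is also fixed by $R$. It is bounded on $I$, so $\psi_0\ge\psi^s-C_s$ on $\mathbb R$. Therefore $R^n\psi_0\ge\psi^s-C_s\lambda^n$. Letting $n\to\infty$ and then $s\downarrow1$ shows that $R^n\psi_0\to\psi_*$ pointwise, with a uniform lower bound.

Finally,
$$\|\psi_n-R^n\psi_0\|\le\sum_{i<n}\lambda^{n-1-i}\varepsilon_i\to0 .$$
Dominated convergence, Scheffé's lemma and Lemma 1 complete the proof. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 3.** Constants $C$ depend only on $\alpha$, and we may assume $\beta$ is large. Let $W\sim P_n^\star$. By uniqueness, $-W$ has the same law.

We use two entropy bounds. A block average has entropy at most $\log2$. If one spin of a level-$i$ block is uniform on an interval of length $1/2$, independently of the others, then the block average has entropy at least $-(i+1)\log2$.

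*Step 1: few spins are small.* Compare $W$ with independent uniform spins on $(1/2,1)$, whose energy is zero. Optimality shows that all $h(W^{(i)})$ are finite and that
$$\mathbb Ef_n(W)\le\sum_i\sigma_i2^{n-i}(i+2)\log2\le CN .$$
So the expected fraction of sites with $|W_x|<1/2$ is at most $C/\beta$.

*Step 2: contours.* View sites as unit squares. A *contour* is a connected component of the union of the closed unit segments separating neighbors of opposite sign. It has even degree at each interior vertex, so it is the edge boundary in $\Lambda_n$ of a set of sites. Call the smaller of this set and its complement the *interior*, breaking ties by a fixed rule. The box has aspect ratio at most $2$, so by the edge-isoperimetric inequality a contour of length $\ell$ has at most $C\ell^2$ interior sites. All sites lying in no interior have the same sign.

Fix $k\ge0$. Let $\Gamma$ be the set of contours with length in $[2^k,2^{k+1})$. Put $\nu=\mathbb E|\Gamma|$ and $j=\min(2k,n)$. Let $A$ be the symmetric difference of the interiors of the contours in $\Gamma$. Call a site *marked* if one of its sides belongs to such a contour.

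Define $W'$ by flipping the signs in $A$ and then replacing the modulus of each marked spin by an independent uniform variable on $(1/2,1)$. This erases the contours in $\Gamma$ and creates no small spin. So
$$f_n(W')\le f_n(W)-\beta2^k|\Gamma| .\tag{14}$$

*Step 3: the loss of entropy.* Call a level-$i$ block *cut* if it contains a marked site, and let $c_i$ be the number of cut blocks. Every other block lies inside $A$ or outside $A$. Let $\xi_i$ label each level-$i$ block as cut, inside or outside.

Given $\xi_i$, the averages of $W$ and $W'$ on uncut blocks agree up to known signs. They therefore have the same conditional entropy $h_i$. The first entropy bound gives
$$h(W^{(i)})\le H(\xi_i)+h_i+\mathbb Ec_i\log2 .$$
Given $W$, the averages of $W'$ on cut blocks are independent. Since conditioning reduces entropy, the second bound gives
$$h(W'^{(i)})\ge h_i-(i+1)\,\mathbb Ec_i\log2 .$$
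The optimality of $W$ and (14) now imply
$$\beta2^k\nu\le\sum_{i=0}^n2^{\alpha i}\big(H(\xi_i)+(i+2)\,\mathbb Ec_i\big).\tag{15}$$

*Step 4: counting.* For $i>j$, use $H(\xi_i)+\mathbb Ec_i\le C2^{n-i}$.

For $i\le j$, the blocks cut by one contour form a connected set, with diagonal neighbors allowed. There are at most $C2^{k-i/2}$ of them, as one sees by dividing a walk around the contour into pieces of length about $2^{i/2}$. Choose a root block for each contour. Then $\xi_i$ can be encoded by:

* the number of roots in each level-$j$ block, in unary, using $2^{n-j}+|\Gamma|$ bits;
* the position of each root within its level-$j$ block, using at most $2k$ bits per contour;
* the shape of each connected set and the labels of the blocks adjacent to it, using $C2^{k-i/2}$ bits per contour.

These data determine $\xi_i$, because uncut blocks sharing a side have equal labels, and $A$ is empty when $\Gamma$ is. Thus
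$$\mathbb Ec_i\le C\nu2^{k-i/2},\qquad H(\xi_i)\le C\big(2^{n-j}+\nu k+\nu2^{k-i/2}\big).$$
Since $\alpha<1/2$, the series $\sum_i(i+2)2^{(\alpha-1/2)i}$ converges and $k2^{\alpha j}\le C2^k$. So (15) becomes
$$\beta2^k\nu\le C2^k\nu+C(j+1)2^{n-j+\alpha j}.$$
For $\beta\ge2C$, the first term on the right is absorbed by the left side. Each contour in $\Gamma$ has at most $C2^j$ interior sites. Hence the expected fraction of sites inside such a contour is at most
$$C\nu2^{j-n}\le C\beta^{-1}(2k+1)\,2^{-(1-2\alpha)k}.$$

*Step 5: conclusion.* Sum over $k$ and add the bound of Step 1. The expected fraction of sites that are small or lie in some interior is at most $C/\beta$. When this fraction is at most $1/6$, we have $|W^{(n)}|\ge\frac56\cdot\frac12-\frac16=\frac14$. Markov's inequality and the symmetry of $W$ complete the proof. ∎

## References

[1] A. R. Asadi and E. Abbe. Maximum multiscale entropy and neural network regularization. arXiv:2006.14614, 2020.

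[2] A. R. Asadi and E. Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *J. Mach. Learn. Res.* 21, 2020.

[3] A. R. Asadi. Hierarchical maximum entropy via the renormalization group. arXiv:2509.01424, 2025.

[4] F. Camilli, P. Contucci and E. Mingione. From entropic constraints to reinforced processes: a probabilistic origin of multiscale measures. arXiv:2512.18313, 2025.

[5] Y.-C. Zhang. Complexity and 1/f noise. A phase space approach. *J. Physique I* 1, 1991.

[6] H. C. Fogedby. On the phase space approach to complexity. *J. Stat. Phys.* 69, 1992.

[7] G. Jung and M. Ozawa. Multiscale entropies as order parameters for nonequilibrium phase transitions. arXiv:2609.27705, 2026.

[8] P. M. Bleher and Ya. G. Sinai. Investigation of the critical point in models of the type of Dyson's hierarchical models. *Comm. Math. Phys.* 33, 1973.

[9] G. Menz and F. Otto. Uniform logarithmic Sobolev inequalities for conservative spin systems with super-quadratic single-site potential. *Ann. Probab.* 41, 2013.

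[10] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[11] M. Madiman, J. Melbourne and C. Roberto. Four function theorems through optimal transport and entropic analogs. arXiv:2512.19003, 2025.

[12] C. T. Ng and K. Nikodem. On approximately convex functions. *Proc. Amer. Math. Soc.* 118, 1993.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[14] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[15] G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 1960.

[16] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1975.

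[17] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.

[18] D. S. Fisher, J. Fröhlich and T. Spencer. The Ising model in a random magnetic field. *J. Stat. Phys.* 34, 1984.
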